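# Optimal Speedup in Resolution Steps by Partial Deduction with and without Binarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hrůza and Štěpánek (2004) showed that binarization followed by partial deduction leaves no continuation variables in B-stratifiable programs, and they reported speedups. We ask how much speedup partial deduction can give without binarization. Speedup is counted in resolution steps, in the worst case over long successful derivations of a definite program. After binarization, every constant speedup is attainable. Without it, the supremum for leftmost partial deduction with conjunctions of at most $c$ atoms is exactly $c/\omega$, where $\omega$ is the density of atoms that wait long in the continuation.

A program is called free if it has no unused clauses and unification excludes no proof tree. For free programs, the leftmost optimum is infinite exactly when the program is B-stratifiable, and the optimum with a flexible selection rule is computable in polynomial time. For function-free programs, the leftmost optimum is computable, but it is undecidable whether the flexible optimum exceeds $3c$.

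## 1 Introduction

Binarization stores the atoms that remain to be solved in a term, the continuation. A partial deduction system that specializes single atoms can then see a whole query at once. Demoen (1992) used this to speed up the program `SAMELEAVES`. Hrůza and Štěpánek (2004) introduced B-stratifiable programs and proved that partial deduction removes their continuation variables. They compared the method, by examples and measurements, with classical partial deduction (Lloyd and Shepherdson 1991) and conjunctive partial deduction (De Schreye et al. 1999).

Such comparisons depend on the control strategy of the system used. They leave open whether a better strategy would have made binarization unnecessary. Known general bounds say that each residual program gains at most a constant factor (Amtoft 1991; Andersen and Gomard 1992), but they do not give the best constant over all residual programs.

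Our aim is to find this constant for the number of resolution steps. It is often finite. No classical leftmost partial deduction of the program `FRONTIER` has worst-case speedup above 4, however large it is. For the usual parser of arithmetic expressions the limit is 4 with leftmost unfolding and 5 with arbitrary unfolding. Binarization removes these limits. For B-stratifiable programs, on the other hand, there is no limit to remove.

Section 2 defines the speedup and gives two tools. Section 3 treats binarized programs and determines the leftmost optimum for arbitrary programs. Section 4 deals with free and function-free programs and ends with the undecidability theorem. Section 5 collects the results and compares them with earlier work.

We use the terminology of (Apt 1996). Throughout, $P$ is a finite definite program, $A$ is an atomic query, and $\beta\ge1$ bounds the number of atoms in a clause body. The prefix LD refers to the leftmost selection rule. The binarization $B_S(P)$ consists of $q([\,])\leftarrow$ and of the clauses
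$$q([H|Cont])\leftarrow q([B_1,\dots,B_m|Cont])$$
for $H\leftarrow B_1,\dots,B_m$ in $P$. The program $P$ is *B-stratifiable* if its predicates can be given levels so that, in every clause, the last body atom has at most the level of the head and all other body atoms have a lower level.

A successful derivation of $P\cup\{A\}$ determines a *proof tree* $T$. It has one node for each step, labelled by the clause used. The children of a node correspond, in order, to the body atoms of its clause. Thus $|T|$ is the length of the derivation. By the Switching Lemma, the nodes may be resolved in any order in which parents precede children. We assume that there are infinitely many proof trees, and all limits over $T$ are taken as $|T|\to\infty$.

## 2 The speedup of a partial deduction

**2.1 Definition** A *partial deduction $D$ of width $c$* consists of

(i) finitely many queries $Q_0=A,Q_1,\dots,Q_r$, not necessarily distinct, each non-empty and with at most $c$ atoms,

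(ii) for each $Q_j$, a finite, possibly incomplete SLD-tree whose root is unfolded,

(iii) for each non-failed leaf, a partition of its atoms into ordered *pieces*, and for each piece an index $j$ such that the piece is an instance of $Q_j$.

It is *leftmost* if all the trees are LD-trees. □

The residual program has a new predicate for each $Q_j$ and a clause for each non-failed branch. Width 1 gives classical partial deduction, with renaming and arbitrary polyvariance. Greater widths give conjunctive partial deduction. In our constructions of width 1, the queries are $A$ and one most general atom for each predicate. Branches that belong to no proof tree may be ended arbitrarily.

A partial deduction cuts every proof tree $T$ into *fragments*. Start at $Q_0$ and descend its SLD-tree, always resolving the selected atom with the clause prescribed by $T$. The nodes resolved on the way to a leaf form the first fragment. The nodes corresponding to the atoms of the leaf are its *open nodes*. Each piece of the leaf starts a fragment of the next generation in the same way. The Switching and Lifting Lemmas guarantee that the required branches exist. A fragment is *terminal* if it has no open nodes.

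The fragments are non-empty, partition $T$, and have the following properties.

(F1) Their size is bounded by a constant depending on $D$.

(F2) Each has at most $c$ nodes whose parent lies outside it.

(F3) The first $N$ generations depend only on the labels of the nodes they contain.

The fragments are the steps of the residual derivation corresponding to $T$. We write $D(T)$ for their number. For width 1, $D(T)-1$ is the total number of open nodes.

**2.2 Definition** The *speedup* of $D$ is
$$\operatorname{sp}(D)=\liminf_T \frac{|T|}{D(T)}.$$
The *flexible optimum* $\sigma_c$ is the supremum of $\operatorname{sp}(D)$ over all $D$ of width $c$. The *leftmost optimum* $\sigma_c^L$ is the supremum over the leftmost ones. □

An *initial part* of a tree is a finite non-empty set $F$ of labelled nodes closed under taking parents. We write $\partial F$ for the set of children of nodes of $F$ that are not in $F$. The first lemma gives upper bounds on speedups.

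**2.3 Lemma** Let $U$ be an infinite tree labelled by clauses, every initial part of which extends to a proof tree. Let $D$ have width $c$. Then $U$ has arbitrarily large initial parts $F$ such that $D(T)\ge|\partial F|/c$ for every proof tree $T$ extending $F$.

*Proof* By (F1) and (F3), $D$ also cuts $U$ into fragments. Let $F$ be the union of the first $N$ generations. Since $U$ is infinite, $|F|\ge N$. By (F3), the same fragments are cut from every $T$ extending $F$. Hence no node of $\partial F$ lies in the fragment of its parent, and (F2) applies. □

The second lemma gives lower bounds. It shows that only terminal fragments have to be counted.

**2.4 Lemma** Let $D$ have width 1, and let $E(T)$ be the number of its terminal fragments in $T$. Then
$$\sigma_c\ \ge\ c\,\liminf_T\frac{|T|}{E(T)}\ \ge\ c\operatorname{sp}(D).$$
If $D$ is leftmost, the same holds for $\sigma_c^L$.

*Proof* Fix $N$. The queries of a new partial deduction $D'$ are the sequences of at most $c$ atoms $Q_j$, renamed apart and carrying their indices. A *macro step* unfolds the leftmost atom according to the SLD-tree for its index, and gives the new atoms the indices prescribed by $D$. Perform $N$ macro steps, or fewer if the query becomes empty or fails. Split each leaf into consecutive pieces of $c$ atoms and at most one shorter piece. If $D$ is leftmost, so is $D'$.

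Every fragment of $D'$ is a union of fragments of $D$. A non-terminal one has at least $N$ nodes, so there are at most $|T|/N$ of these. Hence at most $1+|T|/N$ fragments start from fewer than $c$ atoms. A terminal fragment that starts from $c$ atoms consists of $c$ whole subtrees, each containing a terminal fragment of $D$. Therefore
$$D'(T)\le E(T)/c+2|T|/N+1 .$$
Since $N$ is arbitrary, the lemma follows. □

## 3 Speedup and binarization

### Binarization removes every bound

The following observation is the familiar linear speedup argument (Hartmanis and Stearns 1965).

**3.1 Proposition** For every $k$, the program $B_S(P)$ has a classical partial deduction in which the derivation corresponding to $T$ has $\lceil(|T|+1)/k\rceil$ steps.

*Proof* The corresponding derivation of $q([A])$ has $|T|+1$ steps, and each of its non-empty queries is a single instance of $q(Cont)$. Unfold $q(Cont)$ to depth $k$. □

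Without binarization this argument fails.

**3.2 Example** Program `LEAVES`

```
leaves(leaf(X),[X|A],A).
leaves(tree(L,R),A,C) :- leaves(L,A,B), leaves(R,B,C).
```

In all examples the query is the most general atom for the first predicate. Apply Lemma 2.3 to the tree that uses only the second clause, and label the nodes of $\partial F$ with the first clause. Then $|T|=2|\partial F|-1$, so $\sigma_c\le2c$. The worst input is a tree that ends just where the unfolding has stopped.

### The leftmost optimum

**3.3 Definition** A node of $T$ is *$K$-late* if the subtrees of its left siblings have together at least $K$ nodes. Equivalently, its atom waits at least $K$ steps in the continuation. Let $L_K(T)$ be the number of $K$-late nodes, and put
$$\omega_K=\limsup_T\frac{L_K(T)}{|T|},\qquad \omega=\inf_K\omega_K=\lim_{K\to\infty}\omega_K. \qquad\Box$$

**3.4 Theorem** For every program and every $c$ we have $\sigma_c^L=c/\omega$, where $c/0=\infty$.

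*Proof* Let $D$ be leftmost, of width $c$, with fragments of at most $K$ nodes. A fragment containing a node and its parent contains the whole subtrees of the left siblings of that node. Hence no $K$-late node lies in the fragment of its parent. By (F2),
$$D(T)\ge L_K(T)/c. \tag{1}$$
Thus $\operatorname{sp}(D)\le c/\omega_K\le c/\omega$.

Conversely, let $D_N$ be the partial deduction of width 1 that unfolds all LD-trees to depth $N$. Its fragments are segments of the LD-derivation, and the non-terminal ones have $N$ nodes. If an open node is not $K$-late, then its parent is among the last $K$ nodes of the fragment. A fragment has at most $\beta K$ such open nodes, so
$$D_N(T)\le 1+L_K(T)+\beta K|T|/N. \tag{2}$$
Letting $N\to\infty$ gives $\sigma_1^L\ge1/\omega_K$ for each $K$. Lemma 2.4 then gives $\sigma_c^L\ge c/\omega$. □

Note that (1) and (2) hold for each tree separately. For every leftmost $D$ of width 1 and every $\varepsilon>0$, some $D_N$ satisfies $D_N(T)\le D(T)+\varepsilon|T|+1$ for all $T$. In this sense no control strategy improves on a plain depth bound.

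**3.5 Corollary** If the queries in successful LD-derivations of $P\cup\{A\}$ have bounded length, then $\sigma_1^L=\infty$. In particular, this holds if $P$ is B-stratifiable.

*Proof* Let $M$ be the bound. The open nodes of a fragment of $D_N$ belong to one query, so $D_N(T)\le1+M|T|/N$. B-stratifiable programs have such a bound by Lemma 4.8 of (Hrůza and Štěpánek 2004). □

**3.6 Example** Program `FRONTIER`, with the usual `append`

```
frontier(leaf(X),[X]).
frontier(tree(L,R),Z) :- frontier(L,X), frontier(R,Y), append(X,Y,Z).
```

An input with $\ell$ leaves gives $2\ell-1$ nodes for `frontier`. An inner node whose left subtree has $j$ leaves gives a chain of $j+1$ nodes for `append`. Hence $|T|\ge4\ell-3$.

A late node is either the first node of a chain or a second call of `frontier`. There are $\ell-1\le|T|/4$ chains. Given $j$, if $K$ is large, the left sibling of a $K$-late second call has at least $j$ leaves in its input. The adjacent chain then has more than $j$ nodes, so there are at most $|T|/j$ such calls. Thus $\omega\le1/4$.

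If every left subtree is a leaf, then $|T|=4\ell-3$, and all but at most $K$ chains start with a $K$-late node. Hence $\omega=1/4$ and $\sigma_c^L=4c$.

A flexible selection rule removes this limit. Unfold the leftmost `frontier` atom $N$ times, or until none is left. Then follow each `append` atom for $N$ steps, or to its end. Altogether at most $|T|/N$ nodes for `append` are open.

A fragment with $j+1$ open `frontier` nodes has at least $N$ nodes. The last $j$ of these open nodes are second children of nodes of the fragment whose left subtrees are strictly nested. The chains of these $j$ parents have at least $j^2/2$ nodes in total. Summing $j\le(N+j^2)/(2\sqrt N)$ over the fragments gives
$$D(T)\le1+2|T|/N+3|T|/(2\sqrt N).$$
Hence $\sigma_1=\infty$.

## 4 Free and function-free programs

We now compute the optima from the text of the program.

**4.1 Definition** A *grammar* for $P$ and $A$ is a finite propositional program $G$, possibly with repeated clauses, together with a set of start symbols and a map from its clauses to those of $P$. The proof trees of the start symbols are called *$G$-trees*. We require that

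(i) relabelling by the map sends the $G$-trees onto the proof trees of $P\cup\{A\}$, and

(ii) every symbol and every clause of $G$ occurs in some $G$-tree.

We call $P$ *free* (for $A$) if erasing all arguments from $P$ and $A$ gives a grammar. □

The program `LEAVES` is free, and so is the difference-list parser of any reduced context-free grammar. If $P$ and $A$ are function-free, a grammar can be computed. Take the ground instances over their constants, adding a constant if there is none, and delete those that occur in no proof tree of an instance of $A$.

Let $\mu(p)$ be the least size of a proof tree for a symbol $p$ of $G$. These numbers can be computed in polynomial time (Knuth 1977). The *excess* of a clause $C\equiv p\leftarrow p_1,\dots,p_m$ is the integer
$$\delta(C)=1+\mu(p_1)+\dots+\mu(p_m)-\mu(p)\ \ge 0 .$$
Every symbol has a clause of excess 0, and trees of least size use only such clauses. For a set $F$ of nodes, let $\delta(F)$ be the sum of their excesses. If $T$ has root symbol $p$, the sum telescopes to
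$$|T|=\mu(p)+\delta(T). \tag{3}$$

The *graph* of $G$ has, for each clause $C$ as above and each position $i$, an edge $p\to p_i$ of excess $\delta(C)$ and *rank* $m-i$. The rank counts the atoms that this call leaves in the continuation. We write $\delta(\gamma)$ and $r(\gamma)$ for the total excess and rank of a walk $\gamma$. Every cycle has positive excess, because $\mu$ decreases along edges of excess 0.

### B-stratifiable programs

**4.2 Theorem** Let $G$ be a grammar for $P$ and $A$. Let $\rho$ be the minimum of $\delta(\gamma)/r(\gamma)$ over the simple cycles of positive rank, with $\rho=\infty$ if there is none. Then

1. $\sigma_c^L=c\rho$.
2. $\sigma_c^L=\infty$ if and only if $G$ is B-stratifiable.

In particular, $\sigma_c^L$ is computable for function-free programs and queries, and a free program has $\sigma_c^L=\infty$ exactly when it is B-stratifiable.

*Proof* Let $\gamma$ be a simple cycle of positive rank. Take a $G$-tree that reaches $\gamma$, goes round it $n$ times, and uses subtrees of least size elsewhere. By (3) its size is $n\delta(\gamma)+O(1)$. It has at least $(n-K)r(\gamma)$ nodes that are $K$-late. Hence $\omega\ge r(\gamma)/\delta(\gamma)$, and Theorem 3.4 gives $\sigma_c^L\le c\rho$.

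Conversely, given a proof tree $T$, fix a $G$-tree mapped to it. Let $F$ be a non-terminal fragment of $D_N$, and consider the path from its root to its leftmost open node. The other open nodes are the right siblings of the non-root nodes of this path. Their number is the rank of the corresponding walk.

Decompose the walk into simple cycles and a simple path. This shows that $F$ has at most $\delta(F)/\rho+\kappa$ open nodes, where $\kappa$ depends only on $G$. By (3),
$$D_N(T)\le1+|T|/\rho+\kappa|T|/N.$$
Lemma 2.4 gives $\sigma_c^L\ge c\rho$.

Finally, $\rho=\infty$ means that no edge of positive rank lies inside a strongly connected component. In that case, numbering the components in a suitable topological order gives a B-stratification. Conversely, in a B-stratification no edge raises the level and every edge of positive rank lowers it, so no such edge lies on a cycle. □

### Flexible selection

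With a flexible rule, a waiting atom may be unfolded early. The optimum is then no longer determined by one cycle.

**4.3 Definition** For a function $h$ from the symbols of $G$ to the non-negative reals, and a clause $C\equiv p\leftarrow p_1,\dots,p_m$, put
$$C[h]=h(p_1)+\dots+h(p_m)-\delta(C).$$
Let $\Phi(h)(p)$ be the maximum of $C[h]$ over the clauses with head $p$. We call $h$ a *reserve* if $h\le\Phi(h)$. Let $\eta$ be the infimum of $\max h$ over the non-zero reserves, with $\eta=\infty$ if there is none. □

The operator $\Phi$ is monotone and continuous. Its values are non-negative, because every symbol has a clause of excess 0.

**4.4 Theorem**

1. If $G$ is a grammar for $P$ and $A$, then $\sigma_c\le c\eta$.
2. If $P$ is free and $G$ is obtained by erasing arguments, then $\sigma_c=c\eta$.
3. The number $\eta$ is rational or infinite, and is computable from $G$ in polynomial time.

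We first show that small values cannot sustain themselves.

**4.5 Lemma** Let $h\ge0$ be non-zero with $\max h<1/\beta$. Among the symbols with $h(p)>0$, let $p$ have the least $\mu(p)$. Then $\Phi(h)(p)=0$. In particular, every non-zero reserve has maximum at least $1/\beta$.

*Proof* Let $C$ have head $p$. If $\delta(C)\ge1$, then $C[h]<0$. If $\delta(C)=0$, all its body symbols have smaller $\mu$, so $C[h]=0$. □

*Proof of part 1.* Let $h$ be a reserve with maximum $\lambda=h(p^*)>0$. For each $p$, choose a clause $C_p$ with head $p$ and $C_p[h]\ge h(p)$. Let $V$ be the tree with root symbol $p^*$ that uses only these clauses. By induction, each initial part $F$ of $V$ satisfies
$$\sum_{v\in\partial F}h(v)\ \ge\ \lambda+\delta(F)>0,$$
where $h(v)$ is the value at the symbol of $v$. Thus $V$ is infinite.

Substitute $V$ for a subtree with root symbol $p^*$ in some $G$-tree, obtaining $U$. Every initial part $F$ of $U$ satisfies $\delta(F)\le\lambda|\partial F|+O(1)$. Completing $F$ by subtrees of least size gives, by (3), a proof tree $T$ with $|T|\le\lambda|\partial F|+O(1)$. Lemma 2.3 now gives $\operatorname{sp}(D)\le c\lambda$ for every $D$ of width $c$. □

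*Proof of part 2.* Let $0<\lambda<\eta$. Define $h_0\equiv\lambda$ and $h_{k+1}=\min(\lambda,\Phi(h_k))$. This sequence is non-increasing. Its limit is a reserve bounded by $\lambda$, hence zero. Once $\max h_k<1/\beta$, Lemma 4.5 shows that the support loses a symbol at each step until it is empty. Thus $h_K=0$ for some $K$.

Build the SLD-trees of a partial deduction $D$ of width 1 as follows. The root atom receives budget $K$. An atom with predicate $p$ and budget $k$ is unfolded if and only if $h_k(p)<\lambda$, and the new atoms then receive budget $k-1$. The root is unfolded and atoms with budget 0 are not, so Definition 2.1 is satisfied.

Suppose that an atom with predicate $p$ and budget $k$ gives rise to the set $F$ of resolved nodes and the set $O$ of open nodes. We claim that
$$\lambda|O|-\delta(F)\le h_k(p).$$
If the atom is not unfolded, both sides equal $\lambda$. If it is resolved with $C$, then by induction the left side is at most $C[h_{k-1}]\le\Phi(h_{k-1})(p)=h_k(p)$.

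For $k=K$, the claim says that every fragment has $\lambda|O|\le\delta(F)$. Summing and using (3), we get $\lambda(D(T)-1)\le|T|$. Hence $\operatorname{sp}(D)\ge\lambda$, and Lemma 2.4 gives $\sigma_c\ge c\lambda$. □

For part 3 we use a form of strategy iteration, a method applied to related systems of equations by Gawlitza and Seidl (2007).

**4.6 Algorithm**

**Input:** A grammar $G$ and a rational $\lambda>0$.

**Output:** The greatest reserve bounded by $\lambda$.

I. Let $S$ be the set of all symbols, and let $g\equiv\lambda$.

II. **While** some $p\in S$ has $\Phi(g)(p)<\lambda$ **do**

  a) remove $p$ from $S$;

  b) find the least $g'\ge0$ such that $g'=\lambda$ on $S$ and $g'\ge\Phi(g')$ outside $S$;

  c) put $g:=g'$.

III. Return $g$.

*Proof of part 3.* The conditions in b) are linear constraints. The old $g$ satisfies them, and their solutions are closed under pointwise minimum. Hence $g'$ is found by a linear program that minimizes the sum of its values, and $g'\le g$. By minimality, $g'=\Phi(g')$ outside $S$. The algorithm therefore runs in polynomial time and returns a reserve bounded by $\lambda$.

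We show that this reserve is the greatest one. The *side atoms* of a cycle are the body atoms of its clauses at the positions that the cycle does not use. The following invariant holds:

(∗) For every simple cycle $\gamma$ avoiding $S$, the sum of $g$ over its side atoms is less than $\delta(\gamma)$.

Step c) preserves (∗), since $g$ does not increase. A cycle that newly avoids $S$ after step a) passes through $p$. Add the inequalities $g(s)\ge C[g]$ for its clauses $C$ with heads $s$. The inequality at $p$ is strict, and (∗) follows.

Call a clause $C$ with head $s$ *tight* if $C[g]=g(s)$. By (∗), no cycle avoiding $S$ consists of tight clauses.

Now consider step b). Let $h\le g$ be a reserve, and suppose that $h\le g'$ fails. Take the least $t\in(0,1]$ such that $h\le g_t:=(1-t)g'+tg$. The set
$$R=\{s: h(s)=g_t(s),\ g(s)>g'(s)\}$$
is non-empty and disjoint from $S$. For $s\in R$, choose a clause $C$ with head $s$ and $h(s)\le C[h]$. Then
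$$h(s)\le C[h]\le C[g_t]=(1-t)C[g']+tC[g]\le g_t(s)=h(s).$$
So $C$ is tight, and $h=g_t$ on its body. Since $C[g']\le g'(s)<g(s)=C[g]$, some body symbol belongs to $R$. Hence $R$ contains a cycle of tight clauses, a contradiction. Thus every reserve bounded by $\lambda$ stays below $g$ throughout.

It remains to compute $\eta$. Choose a clause $C_p$ for each $p$ and a symbol $p^*$, and consider the linear program that minimizes $\lambda$ subject to
$$0\le h\le\lambda,\qquad h(p^*)\ge1/\beta,\qquad h(p)\le C_p[h]\ \text{ for all }p.$$
By Lemma 4.5, $\eta$ is the least optimum of these finitely many programs. If finite, it is therefore attained and is a rational number of polynomial bit length. Moreover, $\eta\le\lambda$ exactly when Algorithm 4.6 returns a non-zero function. Binary search and rational reconstruction give $\eta$ in polynomial time. □

**4.7 Example** For `LEAVES`, the recursive clause has excess 2, and $\rho=\eta=2$. The two optima differ for the following free program, `EXPR`.

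```
e(A,C) :- t(A,['+'|B]), e(B,C).
e(A,B) :- t(A,B).
t(A,C) :- f(A,['*'|B]), t(B,C).
t(A,B) :- f(A,B).
f(['('|A],B) :- e(A,[')'|B]).
f([x|A],A).
```

The excesses are $3,0,2,0,3,0$. The simple cycles of positive rank have ratios $8/2$, $6/1$ and $5/1$, so $\sigma_c^L=4c$.

The function $h(e)=h(t)=5$, $h(f)=2$ is a reserve. If a reserve has maximum below 5, then $h(f)<2$. This forces in turn $h(t)\le h(f)$, $h(e)\le h(t)$ and $h(f)=0$, so $h=0$. Hence $\sigma_c=5c$.

Whether the flexible optimum is finite can be read from any grammar. Recall that $G$ is *piecewise linear* if no clause has two body atoms in the strongly connected component of its head.

**4.8 Proposition** Let $G$ be a grammar for $P$ and $A$. Then $\sigma_c=\infty$ if and only if $G$ is piecewise linear.

*Proof* Suppose that a clause with head $p^*$ has two body atoms in the component of $p^*$. Let $n$ be the number of symbols, $\Delta\ge1$ the greatest excess, and $d(p)$ the distance from $p$ to $p^*$. Put $h(p)=\Delta(2n+1-d(p))$ on the component and $h(p)=0$ elsewhere.

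At any other symbol $p$ of the component, the first edge of a shortest path to $p^*$ shows that $h(p)\le\Phi(h)(p)$. At $p^*$, the given clause has value at least $2\Delta(n+1)-\Delta=h(p^*)$. So $h$ is a non-zero reserve, and $\sigma_c<\infty$ by Theorem 4.4.

Now let $G$ be piecewise linear. The descendants of a node that lie in its own component form a path. By induction on the components, the number of descendants within distance $k$ is bounded by a polynomial in $k$.

We use the standard ball-growing argument (Awerbuch 1985). Unfold level by level, and stop when the number of open nodes is at most $\varepsilon$ times the number of resolved nodes. Until then, each level multiplies the number of resolved nodes by more than $1+\varepsilon$. The process therefore stops at a bounded depth on all proof trees. It gives $D(T)\le1+\varepsilon|T|$, and $\varepsilon>0$ is arbitrary. □

### A negative result

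For function-free programs we can thus compute $\sigma_c^L$ and decide whether $\sigma_c$ is finite. One might expect an exact formula for $\sigma_c$ as well. The obstacle is that unfolding sees the clauses used, but not their ground instances.

**4.9 Theorem** For every fixed $c$, it is undecidable whether $\sigma_c>3c$. This holds even for function-free programs with a ground query, predicates of arity at most two, and at most two atoms in each body.

*Proof* We use the following form of a theorem of Krob (1994). It is Theorem 1 of (Daviaud et al. 2017), with the signs reversed.

> Given a nondeterministic finite automaton $\mathcal A$ over $\{0,1\}$ with transition weights $\pm1$, it is undecidable whether every non-empty word has an accepting run of total weight at most 0.

Call $\mathcal A$ *universal* if it has this property. We construct a program with $\sigma_c\le3c$ if $\mathcal A$ is universal and $\sigma_c>3c$ otherwise. The idea is that the choice of atoms to unfold writes a word, and the rest of the proof tree supplies a run on it.

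*The program.* Encode $0,1,\#$ by $baa,\ aba,\ aab$, respectively. For a non-empty $u\in\{0,1\}^*$, let $\bar u$ be the code of $u\#$. Call the words $\bar u g$ *proper*, and all other words of $\{a,b\}^*g$ *improper*.

Construct an automaton $\mathcal B$ over $\{a,b,g\}$, with weights $-1,0,1$, one initial state `in` and one final state `fin`, such that

(i) the accepting runs on $\bar ug$ have the same weights as the accepting runs of $\mathcal A$ on $u$, and

(ii) every improper word has an accepting run, and all its accepting runs have weight 0.

To do so, subdivide the transitions of $\mathcal A$ to read the codes, restrict the result to proper words, and take the union with a zero-weight automaton for the regular set of improper words.

The program has three *growing* clauses and two auxiliary ones:

```
g(X,Z) :- a(X,Y), g(Y,Z).
a(X,Y) :- b(X,Y), g(in,fin).
b(X,Y) :- b(X,Y), g(in,fin).
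d2 :- d1.
d1.
```

For each transition of $\mathcal B$ from $i$ to $j$ with letter $x$ and weight $w$, it also has a *closing* clause with head $x(i,j)$. The body is empty, `d1` or `d2` according as $w=-1,0,1$. The query is `g(in,fin)`.

A *block root* is the root of the proof tree or the second child of a growing $a$- or $b$-node. Each growing or closing node belongs to the *block* of the nearest block root at or above it. The closing nodes of a block, from left to right, spell a word of $\{a,b\}^*g$, and their clauses form an accepting run of $\mathcal B$ on it. Conversely, accepting runs may be chosen independently in all blocks.

If $T$ has $\ell$ closing nodes, it has $\ell-1$ growing nodes. A closing node of weight $w$ has a subtree of size $2+w$. Writing $w(T)$ for the total weight, we get
$$|T|+1=3\ell+w(T). \tag{4}$$

*The universal case.* Let $U$ be the infinite tree of growing nodes, and let $F$ be an initial part. In each block, the nodes of $\partial F$ spell a word of $\{a,b\}^*g$. Close them by a run of weight at most 0. By (4), the resulting proof tree has $|T|<3|\partial F|$. Lemma 2.3 gives $\sigma_c\le3c$.

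*The non-universal case.* Fix a non-empty word $u$ all of whose accepting runs, if any, have weight at least 1. Define a partial deduction $D$ of width 1 as follows. The atoms `d1` and `d2` are always unfolded completely. An atom with predicate $g$, $a$ or $b$ is treated in two phases.

1. Unfold the atom. If it grows, unfold its first child. If that grows, unfold the first child of that child.
2. Treat each block root produced in phase 1 as follows. Unfold it and the successive $g$-atoms of its block until one closes or $|\bar u|$ of them have grown. In the latter case, unfold the $a$-atoms at the positions where $\bar u$ has $b$. If these all grow, call the block *prepared* and stop; its open nodes now spell $\bar ug$. In every other case, unfold once each $a$-atom still present in the block.

Two properties follow from the construction.

(P1) An $a$-node can be open only in a prepared block.

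(P2) A fragment without closing nodes prepares at least two blocks.

Let $E$ be the number of terminal fragments of a proof tree $T$. Mark the rightmost closing node in each of them. This node is either the root of the fragment or a second child, and second children are $g$-nodes. By (P1), marked $a$-nodes occur only in prepared blocks. Let $z$ be the number of unmarked closing nodes, so that $\ell=E+z$. Let $y$ be the number of prepared blocks whose word in $T$ is $\bar ug$.

The word of a prepared block arises from $\bar ug$ by changing some letters $a$ to $b$ and inserting letters just before $g$. In a proper word, every triple contains exactly one $b$, and the code of $\#$ is the last triple. Hence the word is either $\bar ug$, with weight at least 1, or improper, with weight 0.

An unprepared block has weight 0 unless its word is some proper $\bar vg$. In that case its weight is at least $-|v|$, and it has more than $|v|$ closing $a$-nodes, all unmarked. Therefore $w(T)\ge y-z$, and (4) gives
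$$|T|+1\ge3E+y+z. \tag{5}$$

Call a fragment *big* if its root is growing, and let $m$ be the number of big fragments. If $m>0$, they form a tree under the relation of one fragment starting another.

A big fragment with a closing node has an unmarked one. Indeed, if it is terminal it has at least two closing nodes, and otherwise it has no marks. A big fragment without closing nodes prepares two blocks, by (P2). Each of them either counts towards $y$ or has an open node that starts a big fragment.

Consequently every big fragment with fewer than two big children contributes to $y+z$, and different fragments make different contributions. In a finite tree, at least half of the nodes have fewer than two children. Thus $y+z\ge m/2$.

Let $M$ bound the number of open nodes of a fragment. Only big fragments have open nodes, so $E\le1+Mm$. Together with (5), this yields
$$|T|+2\ \ge\ \Bigl(3+\frac1{2M}\Bigr)E .$$
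Lemma 2.4 gives $\sigma_c\ge c\,(3+\tfrac1{2M})>3c$. □

## 5 Results and Comparison

The table gives the supremum of the speedups for our examples. The two programs in the first row are B-stratifiable examples from (Hrůza and Štěpánek 2004).

| Program | leftmost, width $c$ | flexible, width $c$ | binarized, width 1 |
|---|---|---|---|
| `SAMELEAVES`, `DOUBLEAPPEND` | $\infty$ | $\infty$ | $\infty$ |
| `FRONTIER` | $4c$ | $\infty$ | $\infty$ |
| `EXPR` | $4c$ | $5c$ | $\infty$ |
| `LEAVES` | $2c$ | $2c$ | $\infty$ |

These numbers compare the lengths of corresponding successful derivations. A finite entry says that, in the worst case, a fixed fraction of the calls survives every partial deduction of that kind. The entries do not predict running times, which also depend on unification, indexing, backtracking and code size. Leuschel and Bruynooghe (2002, Section 4.1) give an unfolding of `append` that halves the number of steps and runs more slowly.

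### Relation to other approaches

1) Hrůza and Štěpánek (2004) show that B-stratifiability suffices for removing continuation variables. By Theorem 4.2, on free programs it is also the exact condition under which leftmost partial deduction reaches every constant speedup unaided. Binarization raises the leftmost optimum precisely on the remaining free programs, using a construction that keeps the continuation variable.

2) Conjunctive partial deduction (De Schreye et al. 1999) is known to go beyond the classical method through deforestation and tupling. Theorem 3.4 quantifies a further gain. Conjunctions of $c$ atoms multiply the leftmost optimum by exactly $c$, so the widths form a strict hierarchy whenever $\omega>0$, and no fixed width then matches binarization. For flexible selection we have proved $\sigma_c\ge c\sigma_1$ in general, with equality for free programs. We do not know whether equality always holds.

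3) Amtoft (1991) and Andersen and Gomard (1992) bound the gain of a specialization by a constant. Albert, Antoy and Vidal (2001) assess a given partial evaluation by several cost criteria, including the number of steps. Vidal (2008) uses traces to predict its effect, and Debray (1997) shows that optimal specialization under a resource bound is NP-complete. Our optima range over all finite partial deductions of a given width, with no bound on their size.

4) Frühwirth (2020) obtains superlinear speedups, within bounds on the recursion depth, by repeated unfolding combined with simplification and a preference among overlapping rules. That transformation lies outside Definition 2.1, in which each original proof tree has exactly one residual counterpart.
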